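# Decentralized Feedback Control of Maxwell's Equations: Approximate Broadband Far-Field Cloaking with Four Small Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that four arbitrarily small active devices can cloak a given object in the far field, to any accuracy, over any compact band of nonzero frequencies. The devices exchange no messages and have no advance knowledge of the incident wave. The object may combine Lipschitz perfect conductors with bounded measurable anisotropic materials satisfying $\varepsilon,\mu\ge I$ and $\sigma\ge0$. It must lie strictly inside the tetrahedron spanned by the devices. Each device is weakly conducting and contains finitely many coils and a stable finite-dimensional filter, with a latency longer than its light-crossing time. The closed loop is stable for all time, and its scattering matrix has norm at most $1+\delta$ at every nonzero frequency, where $\delta$ is the tolerance. Conversely, a nonmagnetic object that protrudes from the closed convex hull of the control region cannot be cloaked to arbitrary accuracy with uniformly bounded scattering, even if communication is instantaneous. The design depends on the object, the band, and the tolerance, and we give no bound on its gains.

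## 1 Introduction

Active cloaking uses controlled currents to cancel an unwanted electromagnetic field. Antil, Owusu-Agyemang, Khandelwal, Adriazola, and Ridzal [1] pose this task as an optimal control problem. Their computations show that a few small, disjoint control regions can hide a radiating source very well. These controls are computed centrally, on a finite time interval, for a source whose whole history is known. To hide an *object*, one must cancel the field of the currents that an unknown wave induces in it. Each control region then has to react to what it measures, including the emissions of all the others, and the loop has to remain stable.

In this paper we show that this can be done with no coordination between the regions. In units where $\varepsilon=\mu=I$ in vacuum, we consider
$$
\begin{aligned}
\varepsilon\,\partial_tE-\operatorname{curl}(\mu^{-1}B)+(\sigma+\gamma 1_\omega)E&=\textstyle\sum_{j=1}^N\operatorname{curl}z_j&&\text{in }\Omega\times(0,\infty),\\
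\partial_tB+\operatorname{curl}E&=0&&\text{in }\Omega\times(0,\infty),
\end{aligned}\tag{1}
$$
with $E\times\nu=0$ on $\partial\Omega$. Here $\Omega$ is the complement of the perfectly conducting part of the object. The set $\omega$ is occupied by the devices, and $\gamma>0$ is their small conductivity. As in [1], the control current is a curl and therefore conserves charge. Device $j$ obeys
$$
y_{jm}=\int E\cdot\operatorname{curl}\zeta_{jm}\,dx,\qquad
\dot\xi_j=\mathsf M_j\xi_j+\mathsf N_jy_j,\qquad
z_j(x,t)=\sum_l\big(\mathsf C_j\xi_j(t-d)\big)_l\,z_{jl}(x).\tag{2}
$$
The finitely many coil profiles $\zeta_{jm},z_{jl}$ are supported near a point $x_j$, and $d>0$ is a latency. No device has access to the readings or the state of another.

**Main contributions.** We prove three results, for objects with $\varepsilon,\mu\ge I$ and $\sigma\ge0$.

First, an object in the interior of the convex hull of the points $x_j$ can be made to scatter like empty space, or like any other such object, to any accuracy on any compact band of nonzero frequencies (Theorem 1). The error is measured in the operator norm of the far-field scattering amplitude. The loop is stable, and the system amplifies incoming waves by at most $1+\delta$, inside or outside the band. In particular, four devices suffice.

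Second, for nonmagnetic objects the convex hull condition is necessary, up to the case of contact with the boundary of the hull (Theorem 2). This holds even for stable controllers with instantaneous communication, provided that their scattering is uniformly bounded.

Third, a causal sensor can approximate a prescribed directional response, in the directions not blocked by the object, while being almost deaf to every antenna (Lemma 3). The approximation is uniform over all frequencies. This makes the loop gain small and removes the need for communication.

The geometry behind the first result is simple. A wave that arrives from direction $\beta$ and leaves in direction $\alpha$ by way of a point $x$ has delay $-(\alpha+\beta)\cdot x$. This linear function is smallest at a vertex of the hull. The device at that vertex can therefore answer before the object does, and neither of its two rays meets the object. Only the forward direction $\alpha=-\beta$ leaves no time to spare, and these pairs form a null set.

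The cloaking theorem is an existence result. We claim no smallness of the near field and no bound on the gains or the number of coils, which we expect to be very large.

**Relation to prior work.** Miller's active cloak [2] is causal. It covers a closed surface with sensors and sources, and in its exact form each source depends on measurements made elsewhere on the surface. The real-time acoustic experiment [3] also uses closed arrays and central processing.

The closest work is the active exterior cloak of Guevara Vasquez, Milton, and Onofrei [4]. It uses three devices in the plane, and four in three-dimensional acoustics [5]; see also [6]. That cloak does not depend on the object, but it requires the incident wave in advance. Ours needs the object and not the wave.

Bandwidth limits are known for several classes of passive cloaks [7, 8, 9]. Causality and stability have been shown to limit particular active architectures [10, 11], and [12] discusses the impossibility of *perfect* broadband invisibility. Theorem 1 contradicts none of these results. It shows that causality and stability alone place no limit on the size, bandwidth, or accuracy of approximate far-field cloaking. We know of no earlier theorem of this kind for non-communicating devices.

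Several ideas in the proofs have precedents. Fields with prescribed behavior in disjoint regions are constructed at a fixed frequency in [13], and waves localized in space and time in [14]. Suppressing feedback by directional arrays is classical in duct acoustics [15]. The link between first echoes and convex hulls is classical in scattering theory [16]. Our necessity proof uses Ikehata's enclosure method [17], and stability follows from a small-gain argument [18].

**Organization.** Section 2 fixes the setting, and Section 3 treats the forward scattering problem. Section 4 constructs the antennas and sensors. Section 5 proves the cloaking theorem, and Section 6 its converse. Section 7 gives examples, and Appendix A contains two auxiliary results.

## 2 Background and preliminaries

**Assumption 1.** The object lies in a compact convex set $K\subset\mathbb R^3$, in the following sense.

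- $\Omega=\mathbb R^3\setminus O$, where $O\subset K$ is the closure of a possibly empty Lipschitz open set.
- The tensors $\varepsilon,\mu,\sigma\in L^\infty(\Omega;\mathbb R^{3\times3})$ are symmetric, with $\varepsilon,\mu\ge I$ and $\sigma\ge0$.
- Outside $K$, we have $\varepsilon=\mu=I$ and $\sigma=0$.

The bound $\varepsilon,\mu\ge I$ ensures that no signal crosses the object faster than light in vacuum. Throughout, $\omega$ is a bounded open set with $\overline\omega\cap K=\emptyset$.

We write $D(x,r)$ for an open ball and $D_\ell=D(0,\ell)$. The Hermitian $L^2$ product is $(\cdot,\cdot)$ and the bilinear one is $\langle\cdot,\cdot\rangle$. Transposes refer to the latter, and $(u\otimes v)w=\langle v,w\rangle u$. Let $Y$ be the space of tangential $L^2$ fields on $\mathbb S^2$. Set
$$
\mathbb R_*=\mathbb R\setminus\{0\},\qquad \mathbb C_+=\{\operatorname{Im}k>0\},\qquad \mathbb H=\mathbb C_+\cup\mathbb R_*.
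$$

**Time-harmonic fields.** With time dependence $e^{-ikt}$, a current $J$ produces a field satisfying
$$
\operatorname{curl}\mu^{-1}\operatorname{curl}E-k^2\varepsilon E-ik(\sigma+\gamma1_\omega)E=-ikJ .
$$
For $k\in\mathbb C_+$ and $\gamma\ge0$, the Lax–Milgram lemma gives a unique solution $E=R_\gamma(k)J\in H_0(\operatorname{curl};\Omega)$. The operator $R_\gamma$ is holomorphic in $k$, and $R_\gamma^\top=R_\gamma$.

An outgoing field has a far-field pattern $W^\infty\in Y$, defined by $W(\rho\alpha)=\rho^{-1}e^{ik\rho}(W^\infty(\alpha)+o(1))$; see [19]. For compactly supported $J$, put $U_\gamma(k)J=(R_\gamma(k)J)^\infty$.

For $p\perp\alpha$, let $e_{\alpha,p}(x)=pe^{-ik\alpha\cdot x}$. If $W$ is outgoing and $g=(\operatorname{curl}\operatorname{curl}-k^2)W$ has compact support, then
$$
p\cdot W^\infty(\alpha)=\tfrac1{4\pi}\langle g,e_{\alpha,p}\rangle.\tag{3}
$$
For $\chi\in C_c^\infty(\mathbb R^3)$, let $\mathcal C_\chi=[\operatorname{curl}\operatorname{curl},\chi]$, a first-order operator. Suppose that $W$ solves the vacuum equation outside a compact set near which $\chi=1$. Applying (3) to $(1-\chi)W$ gives
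$$
p\cdot W^\infty(\alpha)=\tfrac1{4\pi}\langle W,\mathcal C_\chi e_{\alpha,p}\rangle.\tag{4}
$$

**Scattering.** For $q\in Y$, the incident and total fields are
$$
E^i_q=\frac{-ik}{2\pi}\int_{\mathbb S^2}e_{\beta,q(\beta)}\,d\beta,\qquad
E_q=(1-\chi)E^i_q+\frac ikR_\gamma(k)\,\mathcal C_\chi E^i_q.\tag{5}
$$
Here $\chi=1$ near $K$, and also near $\overline\omega$ if $\gamma>0$. The *scattering amplitude* and the *scattering matrix* are
$$
A_\gamma(k)q=(E_q-E^i_q)^\infty,\qquad S_\gamma(k)q=A_\gamma(k)q-q(-\,\cdot).
$$
For real $k$ and smooth $q$, we have $E_q(\rho\alpha)\sim\rho^{-1}(e^{-ik\rho}q+e^{ik\rho}S_\gamma q)(\alpha)$. Thus $\|A_\gamma(k)\|^2$ is the largest ratio of scattered to incoming power. The bare object has amplitude $A_0$, and empty space has amplitude zero.

**Definition 1 (Devices).** A system of devices at distinct points $x_1,\dots,x_N\notin K$, $N\ge2$, consists of the following data.

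- Numbers $r,\gamma>0$ and $d\ge12Nr$, such that the balls $D(x_j,4r)$ are disjoint and miss $K$.
- Antenna balls $D_j^+=D(x_j+(2r,0,0),r)$ and sensor balls $D_j^-=D(x_j-(2r,0,0),r)$. We set $\omega^\pm=\bigcup_jD_j^\pm$ and $\omega=\omega^+\cup\omega^-$.
- Finitely many real profiles $z_{jl}\in C_c^\infty(D_j^+)^3$ and $\zeta_{jm}\in C_c^\infty(D_j^-)^3$.
- Real matrices $\mathsf M_j,\mathsf N_j,\mathsf C_j$ as in (2), where all eigenvalues of $\mathsf M_j$ have negative real part.

Each device has diameter $6r<d$, so no signal inside it travels faster than light. The transfer function from $E|_\omega$ to the control current is
$$
F(k)=e^{ikd}\sum_{j,l,m}f_{jlm}(k)\,\operatorname{curl}z_{jl}\otimes\operatorname{curl}\zeta_{jm},\qquad f_j(k)=\mathsf C_j(-ik-\mathsf M_j)^{-1}\mathsf N_j.\tag{6}
$$
By elementary realization theory, a rational matrix $f_j$ has this form whenever it vanishes at infinity, has its poles in $\operatorname{Im}k<0$, and satisfies $f_j(-\bar k)=\overline{f_j(k)}$.

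**Causal filters.** Let $\mathcal A$ be the algebra of continuous functions on $\overline{\mathbb C_+}$ that are holomorphic in $\mathbb C_+$ and vanish at $0$ and $\infty$. Its rational elements are dense in the supremum norm, because polynomials are dense in the disc algebra. We use the filters
$$
\psi_n(k)=\Big(\frac{k}{k+i/n}\Big)^2\Big(1-\frac{ik}n\Big)^{-20}\in\mathcal A .
$$
They satisfy $|\psi_n|\le1$, and $\psi_n\to1$ locally uniformly on $\mathbb R_*$. The symbol $\|\cdot\|_\infty$ denotes the supremum of a norm over $k\in\mathbb R_*$.

## 3 The forward scattering problem

We call $J\in L^2(\mathbb R^3)^3$ an *exterior current* if it has compact support and vanishes on $K$. Unique continuation may fail inside a rough object, so we include the limiting absorption argument.

**Lemma 1 (Limiting absorption, reciprocity, and passivity).** *Let Assumption 1 hold, let $\gamma\ge0$, and let $J$ be an exterior current.*

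*(a) The field $R_\gamma(k)J$ extends continuously to $k\in\mathbb H$, in $L^2(\Omega\cap D_\ell)^3$ for every $\ell$. For real $k$ it is an outgoing solution, and such a solution is unique outside $K$.*

*(b) We have $\langle E_q,J\rangle=2\langle q,U_\gamma J\rangle$.*

*(c) For $k\in\mathbb R_*$ we have $\|S_\gamma(k)\|\le1$ and*
$$
\operatorname{Re}(R_\gamma J,J)\ge\gamma\|R_\gamma J\|^2_{L^2(\omega)}+\|U_\gamma J\|^2.\tag{7}
$$
*Without its last term, (7) holds on all of $\mathbb H$.*

*(d) Let $\gamma>0$, put $G=1_\omega R_\gamma1_\omega$, and regard $U_\gamma$ and $U_0$ as operators on $L^2(\omega)^3$. Then $\|G\|\le1/\gamma$ on $\mathbb H$. On $\mathbb R_*$,*
$$
\|U_\gamma\|\le\frac1{2\sqrt\gamma},\qquad\|A_\gamma-A_0\|\le\sqrt\gamma\,\|U_0\|.
$$

*Proof.* *Step 1 (homogeneous solutions).* Fix $k_0\in\mathbb R_*$, and let $\mathcal N$ be the space of outgoing solutions at $k_0$ with zero current. For $W\in\mathcal N$, Poynting's identity gives $W^\infty=0$ and $(\sigma+\gamma1_\omega)W=0$. Hence $W$ solves the vacuum equation in the connected set $\mathbb R^3\setminus K$, and it vanishes there by Rellich's lemma.

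For $k\in\mathbb C_+$, testing the equation for $R_\gamma(k)J$ with $W$ gives $(k_0^2-k^2)(\varepsilon R_\gamma(k)J,W)=0$. Thus $R_\gamma(k)J$ is $\varepsilon$-orthogonal to $\mathcal N$.

*Step 2 (compactness).* Let $\mathbb C_+\ni k_n\to k_0$, and let $D_\ell$ contain $K\cup\overline\omega\cup\operatorname{supp}J$. Put
$$
c_n=\max\{1,\|R_\gamma(k_n)J\|_{L^2(\Omega\cap D_{2\ell})}\},\qquad V_n=R_\gamma(k_n)J/c_n.
$$
Along a subsequence, $c_n\to c\in[1,\infty]$ and $V_n\rightharpoonup V$. By elliptic regularity and Green's representation, the convergence is locally uniform in $|x|>\ell$, and $V$ is outgoing.

Take $\chi\in C_c^\infty(D_{2\ell})$ equal to one near $\overline{D_\ell}$. Testing with $\chi^2V_n$ bounds $\chi V_n$ in $H_0(\operatorname{curl};\Omega\cap D_{2\ell})$. Decompose
$$
W_n:=\chi(V_n-V)=\nabla u_n+W_n',\qquad u_n\in H^1_0(\Omega\cap D_{2\ell}),\quad\operatorname{div}W_n'=0.
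$$
On a bounded Lipschitz open set, the divergence-free fields in $H_0(\operatorname{curl})$ embed compactly in $L^2$ [20]. So $W_n'\to0$ and $u_n\to0$ in $L^2$, while $\nabla u_n\rightharpoonup0$.

Let $\varepsilon_n=\varepsilon+i(\sigma+\gamma1_\omega)/k_n$. Testing the equation with $\nabla(\chi u_n)$ gives $(\varepsilon_nV_n,\nabla(\chi u_n))\to0$, and hence $(\varepsilon_nW_n,W_n)\to0$. Since $\operatorname{Re}\varepsilon_n\ge I$, we obtain $V_n\to V$ in $L^2(\Omega\cap D_{2\ell})^3$.

If $c=\infty$, then $V$ is a nonzero element of $\mathcal N$ that is $\varepsilon$-orthogonal to $\mathcal N$, which is impossible. So $cV$ is the unique outgoing solution $\varepsilon$-orthogonal to $\mathcal N$. The limit does not depend on the sequence, which proves (a).

*Step 3 (identities).* Part (b) follows from (4), (5), and the symmetry of $R_\gamma$, on taking $\chi=1$ near $\operatorname{supp}J$ as well. Part (c) is Poynting's identity.

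For $J\in L^2(\omega)^3$, inequality (7) gives $\gamma\|GJ\|^2+\|U_\gamma J\|^2\le\|J\|\|GJ\|$, without the second term if $k\in\mathbb C_+$. This yields the first two bounds in (d). Treating $-\gamma1_\omega E_q$ as a current gives $A_\gamma-A_0=-2\gamma U_0U_\gamma^\top$, which yields the third. ∎

By (4) and the uniform boundedness principle, $G$ and $U_\gamma$ are strongly continuous and locally bounded on $\mathbb H$.

The next lemma expresses finite propagation speed. Fix $c_0>0$ and set
$$
K'=K+\overline{D_{c_0}},\qquad h(v)=\max_{x\in K'}v\cdot x.
$$

**Lemma 2 (Causality of the bare object).** *Let Assumption 1 hold, let $\gamma=0$, and let $K'\cup\overline\omega\subset D_\ell$. Write $\kappa=\operatorname{Im}k$.*

*(a) The operator $A_0(k)$ has a kernel $a(k,\alpha,\beta)$ that is continuous on $\mathbb H\times\mathbb S^2\times\mathbb S^2$ and holomorphic in $k\in\mathbb C_+$. It satisfies*
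$$
|a(k,\alpha,\beta)|\le C(1+|k|)^3\kappa^{-1}e^{\kappa h(\alpha+\beta)},\qquad\|A_0(k)\|\le2e^{2\ell\kappa}.
$$

*(b) If $\beta\cdot x\le b$ for all $x\in\omega$ and $\beta\in\operatorname{supp}q$, then*
$$
\|E_q\|_{L^2(\omega)}\le C(1+|k|)^2\kappa^{-1}e^{\kappa b}\|q\|.
$$

*Proof.* Let $E=R_0(k)J$ and $H=(ik\mu)^{-1}\operatorname{curl}E$, where $J$ is supported in $D_\ell$. Put $s=1/(1+\kappa)$ and $\vartheta=(1-s)\max\{-\ell,\min\{\beta\cdot x,\ell\}\}$. Poynting's identity with weight $e^{-2\kappa\vartheta}$, together with $\varepsilon,\mu\ge I$, gives
$$
\kappa\int e^{-2\kappa\vartheta}\big(|E|^2+|H|^2-2(1-s)|E||H|\big)\le\int e^{-2\kappa\vartheta}|J||E|.
$$
Hence $s\kappa\|e^{-\kappa\vartheta}E\|\le\|e^{-\kappa\vartheta}J\|$. Since $\kappa|\vartheta-\beta\cdot x|\le\ell$ in $D_\ell$,
$$
\|e^{-\kappa\beta\cdot x}R_0(k)J\|_{L^2(\Omega\cap D_\ell)}\le C(1+\kappa^{-1})\|e^{-\kappa\beta\cdot x}J\|.\tag{8}
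$$

Choose $\chi,\chi'$ supported in $K'$, with $\chi=1$ near $K$ and $\chi'=1$ near $\operatorname{supp}\chi$. By (4) and (5),
$$
p'\cdot a(k,\alpha,\beta)p=\frac1{8\pi^2}\big\langle R_0(k)\mathcal C_\chi e_{\beta,p},\,\mathcal C_{\chi'}e_{\alpha,p'}\big\rangle .
$$
Lemma 1 gives the continuity, and (8) gives the kernel bound. On $\mathbb R_*$ we have $\|A_0\|\le2$. Lemma A.1, applied to the matrix elements of $e^{2ik\ell}A_0(k)$, then gives the operator bound. Part (b) follows by applying (8) to each plane wave in (5). ∎

## 4 Causal synthesis of antennas and sensors

Let $\Gamma_j$ be the open set of directions $\alpha$ for which the ray $\{x_j+s\alpha:s\ge0\}$ misses $K$. A *beam at $x_j$ with delay $d$* is a $Y$-valued function of the form
$$
v(k)(\alpha)=f(k)\,e^{ik(d-\alpha\cdot x_j)}u(\alpha),
$$
where $f\in\mathcal A$ and $u\in Y$ is smooth with compact support in $\Gamma_j$.

**Lemma 3 (Beams with nulls at the other balls).** *Let Assumption 1 hold, and let $r,\gamma,d,\omega$ be as in Definition 1. Let $D$ be $D_j^+$ or $D_j^-$, and let $v$ be a beam at $x_j$ with delay $d$. For every $\delta>0$ there is a finite sum*
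$$
J(k)=\sum_mf_m(k)\operatorname{curl}z_m,
$$
*with rational $f_m\in\mathcal A$ and real $z_m\in C_c^\infty(D)^3$, such that*
$$
\|U_\gamma J-v\|_\infty+\|1_{\omega\setminus D}\,GJ\|_\infty\le\delta .
$$

*Proof.* *Step 1 (duality).* By Lemma 1, the pairs $(U_\gamma J,1_{\omega\setminus D}GJ)$ form a subspace of $C_0(\mathbb R_*;Y\times L^2(\omega\setminus D)^3)$. Take a continuous functional that annihilates this subspace. It is represented by a finite positive measure $\mathfrak m$ on $\mathbb R_*$ and a measurable density $(q(k),b(k))$ of norm at most one. By the Hahn–Banach theorem, it suffices to prove
$$
\int\langle q(k),v(k)\rangle\,d\mathfrak m(k)=0.\tag{9}
$$

Set $P(k)=\frac12E_{q(k)}+R_\gamma(k)b(k)$. By reciprocity, every exterior current $\phi$ satisfies
$$
\langle P(k),\phi\rangle=\langle q(k),U_\gamma\phi\rangle+\langle b(k),R_\gamma\phi\rangle.\tag{10}
$$
In particular, $P(k)$ is uniformly bounded in $L^2(D)^3$. The annihilation property and the density of rational filters give
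$$
\int g\,\langle P,\operatorname{curl}z\rangle\,d\mathfrak m=0\qquad\text{for all }g\in\mathcal A,\ z\in C_c^\infty(D)^3.
$$
In $D$ we have $k(k+i\gamma)P=\operatorname{curl}\operatorname{curl}P$. Consequently,
$$
\int g(k)\,1_DP(k)\,d\mathfrak m(k)=0\qquad\text{whenever }g\in\mathcal A\text{ and }g/k\in\mathcal A.\tag{11}
$$

*Step 2 (filtering the resonances).* Sharp resonances of the object can make $P(k)$ very large outside $\omega$. We control them with a causal filter.

Let $K\cup\overline\omega\subset D_{\ell/2}$, and let $(\phi_m)$ be a real orthonormal basis of $H_0^2(D_\ell\setminus K)^3$. The embedding of this space in $L^2$ is Hilbert–Schmidt, so $\sum_m\|\phi_m\|_{L^2}^2<\infty$. Therefore
$$
Z(k)=\sum_m(R_\gamma(k)\phi_m,\phi_m)
$$
is continuous on $\mathbb H$ and holomorphic in $\mathbb C_+$, with $\operatorname{Re}Z\ge0$. By (7) and (10),
$$
\|P(k)\|_{H^{-2}(D_\ell\setminus K)}^2=\sum_m|\langle P(k),\phi_m\rangle|^2\le(1+\gamma^{-1})\operatorname{Re}Z(k).
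$$
Put $w_n=(1+Z/n)^{-1}$. Then $|w_n|\le1$, $|w_n|\operatorname{Re}Z\le n$, and $w_n\to1$ pointwise. Moreover, $w_n\mathcal A\subset\mathcal A$. For fixed $n$, the field $w_nP$ is bounded in $H^{-2}(D_\ell\setminus K)^3$, uniformly in $k$.

Outside $K\cup\overline\omega$, the components of $P$ solve the Helmholtz equation, and $P^s=P-\frac12E^i_{q(k)}$ is outgoing. Interior estimates near the sphere $|x|=2\ell/3$, followed by Green's representation on that sphere, give
$$
|x|\,|w_n(k)P^s(k,x)|\le C_n(1+|k|)^{10}\qquad\text{for }|x|\ge3\ell/4.\tag{12}
$$

*Step 3 (unique continuation in the time domain).* Let $f$ be the filter in the beam $v$. Put $g_n=fw_n\psi_n$ and
$$
p(x,t)=\int e^{ikt}g_n(k)P(k,x)\,d\mathfrak m(k).
$$
By Step 2, this is a distribution on $(\mathbb R^3\setminus K)\times\mathbb R$, and it is continuous for $|x|\ge\ell$.

In the open set $X=\mathbb R^3\setminus(K\cup\overline{\omega\setminus D})$, we have $\operatorname{curl}\operatorname{curl}P-k^2P=ik\gamma1_DP$. Taking the divergence of this equation to eliminate $\operatorname{div}P$ gives
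$$
(-\Delta-k^2)P=i\gamma\big(k+k^{-1}\nabla\operatorname{div}\big)(1_DP).
$$
For $t\ge0$, identity (11) applies to $e^{ikt}g_n$, to $ke^{ikt}g_n$, and to $k^{-1}e^{ikt}g_n$. Hence
$$
(\partial_t^2-\Delta)p=0\ \text{ in }X\times(0,\infty),\qquad p=0\ \text{ in }D\times(0,\infty).
$$

For large $\rho$, the segment from $x_j$ to $\rho\alpha$ misses $K$ for every $\alpha\in\operatorname{supp}u$. Join the center of $D$ to $x_j$, and then follow this segment. Pass around each of the $2N$ balls, where necessary, on the concentric sphere of radius $3r/2$. The resulting path lies in $X$. Its length is at most
$$
|\rho\alpha-x_j|+2r+10Nr\le\rho-\alpha\cdot x_j+11Nr+o(1).
$$
Since $d\ge12Nr$, Lemma A.2 gives, for all large $\rho$,
$$
p(\rho\alpha,\ \rho+d-\alpha\cdot x_j)=0\qquad\text{for all }\alpha\in\operatorname{supp}u.\tag{13}
$$

*Step 4 (passage to the far field).* Write $u_k(\alpha)=e^{ik(d-\alpha\cdot x_j)}u(\alpha)$ and
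$$
I(k,\rho)=\rho e^{ik\rho}\int_{\mathbb S^2}P(k,\rho\alpha)\cdot u_k(\alpha)\,d\alpha .
$$
By (13), we have $\int g_n(k)I(k,\rho)\,d\mathfrak m(k)=0$ for all large $\rho$.

One integration by parts in the variable $\alpha\cdot\beta$ shows that
$$
\frac{-ik\rho}{2\pi}\int_{\mathbb S^2}e^{-ik\rho\,\alpha\cdot\beta}u_k(\alpha)\,d\alpha=e^{-ik\rho}u_k(\beta)-e^{ik\rho}u_k(-\beta)+o(1)
$$
for fixed $k\ne0$ and $\beta$. It also bounds the left side by $C\|u_k\|_{C^1}$. Together with (5), (12), and the far-field expansion of $P^s$, this yields
$$
I(k,\rho)=\tfrac12\langle q(k),u_k\rangle+c(k)e^{2ik\rho}+o(1),\qquad|w_n(k)I(k,\rho)|\le C_n(1+|k|)^{10}.
$$
Average over $\rho\in[L,2L]$ and let $L\to\infty$. The oscillating term disappears for every $k\neq0$. Dominated convergence gives
$$
\int w_n\psi_n\,\langle q,v\rangle\,d\mathfrak m=0.
$$
Letting $n\to\infty$ proves (9). ∎

By reciprocity, a current supplied by Lemma 3 in $D_j^-$ acts as a sensor. It has approximately the prescribed response to incident waves and almost no response to any antenna, including its own.

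## 5 Decentralized feedback control of Maxwell's equations

### 5.1 The closed loop

For a system of devices, let $\Lambda(k)$ be the restriction of $F(k)G(k)$ to $L^2(\omega^+)^3$. This is the loop transfer function.

**Lemma 4 (Small gain).** *Let Assumption 1 hold, and suppose that $\|\Lambda\|_\infty\le\frac12$. Take any initial fields $E_0,B_0\in L^2(\Omega)^3$ and any initial state $\xi(0)$, with $\xi=0$ for $t<0$. Let noise $\mathsf n\in L^2(0,\infty)$ be added to the readings. Then (1)–(2) has a unique solution, and*
$$
\sup_{t\ge0}\big(\|E\|^2+\|B\|^2\big)+\int_0^\infty|\xi|^2\,dt\le C\big(\|E_0\|^2+\|B_0\|^2+|\xi(0)|^2+\|\mathsf n\|_{L^2}^2\big).\tag{14}
$$
*For $k\in\mathbb R_*$, the scattering amplitude of the closed loop is*
$$
A_F=A_\gamma+2U_\gamma(I-\Lambda)^{-1}FU_\gamma^\top.\tag{15}
$$

*Proof.* The damped Maxwell operator generates a contraction semigroup. Since $d>0$, the closed loop is solved uniquely on successive intervals of length $d$. With $J=\sum_j\operatorname{curl}z_j$, the electromagnetic energy satisfies
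$$
\dot{\mathcal E}+\gamma\|E\|^2_{L^2(\omega)}\le(J,E).\tag{16}
$$
In particular, the field $E^0$ with the same initial data and no control current lies in $L^2(\omega\times(0,\infty))^3$.

The control current solves $J=\boldsymbol\Lambda J+J^0$. Here $\boldsymbol\Lambda$ is the causal operator with transfer function $\Lambda$, and $J^0$ is the response of the stable filters to $E^0$, $\mathsf n$, and $\xi(0)$. By Lemma A.1, we have $\|\Lambda\|\le\frac12$ in $\mathbb C_+$. Hence $\boldsymbol\Lambda$ has norm at most $\frac12$ on $L^2(0,T)$ for every $T$, and $\|J\|_{L^2}\le2\|J^0\|_{L^2}$. Now (16) bounds $\sup_t\mathcal E$ and $\|E\|_{L^2(\omega\times(0,\infty))}$, and (2) bounds $\xi$. This proves (14).

At frequency $k$, Lemma 1(b) gives $E|_\omega=2U_\gamma^\top q+GJ$, while $J=F(E|_\omega)$. Solving for $J$ and taking its far field proves (15). ∎

We write $S_Fq=A_Fq-q(-\,\cdot)$ for the scattering matrix of the closed loop.

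### 5.2 Distributing the scattered field among the devices

Suppose from now on in this section that $K$ lies in the interior of $\operatorname{conv}\{x_1,\dots,x_N\}$. Choose $c_0$ so that $K+\overline{D_{2c_0}}$ lies in this hull. Let $A^\sharp$, $S^\sharp$, and $a^\sharp$ be the amplitude, scattering matrix, and kernel of a second bare object that satisfies Assumption 1 with the same $K$. Invisibility is the case $A^\sharp=0$.

**Lemma 5 (Decomposition into local responses).** *Let $\varphi\in\mathcal A$ and $T=\varphi\,(A^\sharp-A_0)$. For every $\delta>0$ there are $d\in(0,\delta)$ and finitely many pairs of beams $v_l,v_l'$ with delay $d$ such that*
$$
\Big\|T-2e^{ikd}\sum_lv_l\otimes v_l'\Big\|_\infty\le\delta.
$$
*The two beams in each pair are based at the same point $x_{j(l)}$.*

*Proof.* *Step 1 (regularization).* By Lemma 2(a), the function $T$ is norm continuous on the strip $0\le\operatorname{Im}k\le1$ and tends to zero at $0$ and $\infty$. It is therefore uniformly continuous. For small $\eta>0$ and large $n$, the function
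$$
T_1(k)=\psi_n(k)T(k+i\eta)
$$
satisfies $\|T_1-T\|_\infty\le\delta/3$. By Lemma 2(a) again, its kernel obeys
$$
\big|e^{ikh(\alpha+\beta)}\,t_1(k,\alpha,\beta)\big|\le C|\psi_n(k)|(1+|k|)^3\qquad\text{for }\operatorname{Im}k\ge0.\tag{17}
$$

*Step 2 (removal of the forward directions).* The kernel $t_1$ is uniformly bounded for real $k$. For small $s>0$, deleting its part on $\{|\alpha+\beta|<s\}$ therefore changes $T_1$ by at most $\delta/3$ in the Hilbert–Schmidt norm. Fix such an $s$ with $d:=c_0s/3<\delta$.

*Step 3 (assignment to the vertices).* Partition $\{|\alpha+\beta|\ge s\}$ into measurable sets $\Sigma_1,\dots,\Sigma_N$, so that on $\Sigma_j$ the point $x_j$ maximizes $(\alpha+\beta)\cdot x$ over the hull. On $\Sigma_j$,
$$
(\alpha+\beta)\cdot x_j\ge h(\alpha+\beta)+c_0|\alpha+\beta|\ge h(\alpha+\beta)+3d.\tag{18}
$$
Moreover,
$$
(\alpha+\beta)\cdot\alpha=(\alpha+\beta)\cdot\beta=1+\alpha\cdot\beta\ge0.
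$$
So the rays from $x_j$ in the directions $\alpha$ and $\beta$ stay in the half-space $(\alpha+\beta)\cdot(x-x_j)\ge0$. This half-space misses $K$ by (18). Thus $\Sigma_j\subset\Gamma_j\times\Gamma_j$.

*Step 4 (finite rank).* Set
$$
a_j(k,\alpha,\beta)=1_{\Sigma_j}\,e^{ik((\alpha+\beta)\cdot x_j-3d)}\,t_1(k,\alpha,\beta).
$$
By (17) and (18), the map $k\mapsto a_j(k)\in L^2(\Gamma_j\times\Gamma_j)$ is continuous on $\overline{\mathbb C_+}$, holomorphic in $\mathbb C_+$, and zero at $0$ and $\infty$. The truncated kernel equals
$$
e^{ikd}\sum_je^{ik(d-\alpha\cdot x_j)}\,a_j(k,\alpha,\beta)\,e^{ik(d-\beta\cdot x_j)}.
$$

Choose an orthonormal basis $(u_m)$ of the tangential $L^2$ fields on $\Gamma_j$, consisting of real, smooth, compactly supported fields. Expand $a_j=\sum f_{mm'}(k)\,u_m\otimes u_{m'}$. The coefficients lie in $\mathcal A$. The expansion converges uniformly in $k$, because the range of $a_j$ is compact. Truncate it, and replace each $f_{mm'}$ by $2\cdot\frac12f_{mm'}\cdot\psi_{n'}$ with $n'$ large. The total error can be made at most $\delta/3$, and each remaining term is a product of two beams at $x_j$. ∎

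### 5.3 The cloaking theorem

**Theorem 1 (Stable broadband cloaking without communication).** *Let two objects, with amplitudes $A_0$ and $A^\sharp$, satisfy Assumption 1 with the same set $K$. Let $x_1,\dots,x_N\notin K$ be distinct points whose convex hull contains $K$ in its interior. For all $0<k_1<k_2$ and $\delta>0$, there is a system of devices at these points, with $r,\gamma,d\le\delta$, that has the following properties when placed around the first object.*

*(i) $\|A_F(k)-A^\sharp(k)\|\le\delta$ for $k_1\le|k|\le k_2$.*

*(ii) $\|S_F(k)\|\le1+\delta$ for every $k\in\mathbb R_*$.*

*(iii) $\|\Lambda\|_\infty\le\frac12$, so the stability estimate (14) holds.*

*Proof.* We may assume $\delta<\frac12$. It suffices to obtain errors $O(\delta)$ with absolute constants. The order of the choices below matters.

*Step 1 (frequency window).* Let $\varphi(k)=(2-ik+i/k)^{-\tau}$ with $\tau>0$. The base has real part at least $2$ on $\mathbb H$. Hence $\varphi\in\mathcal A$, $|\varphi|\le1$, and $|\arg\varphi|\le\pi\tau/2$. For small $\tau$,
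$$
|1-\varphi|\le\delta\ \text{ for }k_1\le|k|\le k_2,\qquad|\varphi|+|1-\varphi|\le1+\delta\ \text{ on }\mathbb R_*.\tag{19}
$$
The set $\mathcal I=\{k\in\mathbb R_*:|\varphi(k)|\ge\delta\}$ is compact and contains the band.

*Step 2 (latency, size, and conductivity).* Apply Lemma 5 to $T=\varphi(A^\sharp-A_0)$. This fixes $d$ and the beams $v_l,v'_l$. Choose $r$ as in Definition 1. By Lemma 1(d), we can then choose $\gamma\in(0,\delta)$ so that
$$
\|A_\gamma-A_0\|\le\delta\quad\text{on }\mathcal I.\tag{20}
$$

*Step 3 (antennas).* By Lemma 3, there are currents $J_l(k)$ in $D^+_{j(l)}$ with
$$
2\sum_l\|U_\gamma J_l-v_l\|_\infty\|v_l'\|_\infty\le\delta.
$$
These currents are now fixed. Put $C_*=\sum_l\|J_l\|_\infty(1+\|v_l'\|_\infty)$.

*Step 4 (sensors).* Let $\delta'\in(0,1)$. By Lemma 3, there are currents $J'_l(k)$ in $D^-_{j(l)}$ with
$$
\|U_\gamma J_l'-v_l'\|_\infty+\|1_{\omega^+}GJ_l'\|_\infty\le\delta'.
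$$
Define $F=e^{ikd}\sum_lJ_l\otimes J_l'$. Each term connects a sensor to an antenna of the same device. Since $G^\top=G$,
$$
FU_\gamma^\top=e^{ikd}\sum_lJ_l\otimes U_\gamma J_l',\qquad\Lambda=e^{ikd}\sum_lJ_l\otimes1_{\omega^+}GJ_l'.
$$
Therefore
$$
\|\Lambda\|_\infty\le C_*\delta',\qquad\|FU_\gamma^\top\|_\infty\le C_*,\qquad\|2U_\gamma FU_\gamma^\top-T\|_\infty\le2\delta+\gamma^{-1/2}C_*\delta'.\tag{21}
$$

The functions $G$, $U_\gamma$, and $T$ are invariant under the involution $X(k)\mapsto\overline{X(-\bar k)}$, and the inequalities (21) are convex in $F$. We may therefore average $F$ with its image under this involution. It then has the form (6) and is realized by a system of devices.

*Step 5 (closing the loop).* The constants $C_*$ and $\gamma$ do not depend on $\delta'$. For small $\delta'$, property (iii) holds. By (15) and (21),
$$
\|A_F-A_\gamma-T\|_\infty\le2\delta+\gamma^{-1/2}C_*\delta'+2\gamma^{-1/2}C_*^2\delta'\le3\delta.
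$$
On $\mathcal I$, estimate (20) now gives
$$
S_F=(1-\varphi)S_0+\varphi S^\sharp+O(\delta).
$$
Both $S_0$ and $S^\sharp$ are contractions, so (19) proves (i), and it proves (ii) on $\mathcal I$. Outside $\mathcal I$ we have $\|T\|\le4\delta$. Hence $S_F=S_\gamma+O(\delta)$ there, and (ii) follows from $\|S_\gamma\|\le1$. ∎

A pulse of finite energy is a superposition of incident waves with density $q\in L^2(\mathbb R;Y)$. Up to a common factor, its incoming energy is $\int\|q\|^2dk$ and its scattered energy is $\int\|A_Fq\|^2dk$.

**Corollary 1 (Pulses).** *Under the hypotheses of Theorem 1, there is one sequence of stable systems of devices, with transfer functions $F_n$, such that*
$$
\int\|A_{F_n}(k)q(k)\|^2\,dk\to0\qquad\text{for every }q\in L^2(\mathbb R;Y).
$$

*Proof.* Take $A^\sharp=0$, $\delta=1/n$, and the band $[1/n,n]$. By (ii), we have $\|A_{F_n}\|_\infty\le3$. The claim follows from (i) and dominated convergence. ∎

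## 6 Necessity of the convex hull condition

We now allow much more general controllers. In this section $E_q$ is the total field of the bare object.

**Definition 2 (Stable controller).** A stable controller in $\omega$ is a bounded holomorphic function $Q$ on $\mathbb C_+$, with values in the bounded operators on $L^2(\omega)^3$, that is strongly continuous on $\mathbb H$. It injects the total current $Q(k)(E_q|_\omega)$. The resulting scattering amplitude is
$$
A_Q=A_0+2U_0QU_0^\top .
$$

This definition permits infinite rank and instantaneous communication across $\omega$. It includes the devices of Lemma 4, with their ohmic currents, through
$$
Q=(F-\gamma)(I-GF)^{-1}(I-\gamma G),\qquad(I-GF)^{-1}=I+G(I-\Lambda)^{-1}F.
$$

For a nonmagnetic object, define the contrast $V=\varepsilon-I+\sigma$ in $\Omega$ and $V=I$ in $O$.

**Theorem 2 (Obstruction outside the hull).** *Let Assumption 1 hold with $\mu=I$. Suppose that the essential support of $V$ is not contained in $\overline{\operatorname{conv}\omega}$. For all $0<k_1<k_2$ and $M>0$, there is $\delta_0>0$ such that every stable controller in $\omega$ with $\|A_Q\|_\infty\le M$ satisfies*
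$$
\sup_{k_1\le k\le k_2}\|A_Q(k)\|\ge\delta_0 .
$$

*Proof.* *Step 1 (separation).* There are an open cap $\Gamma\subset\mathbb S^2$, a ball $D$ with $\int_DV\ne0$, and numbers $b_0<b_1$ such that
$$
\beta\cdot x\le b_0\ \text{ on }\omega,\qquad\beta\cdot x\ge b_1\ \text{ on }D,\qquad\text{for all }\beta\in\Gamma.
$$
The planes $\beta^\perp$, $\beta\in\Gamma$, span $\mathbb R^3$, and $V\ge0$. We can therefore choose $\beta_0\in\Gamma$ and a real vector $p\perp\beta_0$ with $\int_DVp\cdot p>0$.

*Step 2 (the echo of the object).* Take $k=i\lambda$ with $\lambda\ge1$, and let $q$ be real. Extend $E_q$ by zero in $O$. Then $W=E_q-E_q^i$ lies in $H(\operatorname{curl};\mathbb R^3)$, and $g=(\operatorname{curl}\operatorname{curl}+\lambda^2)W$ is supported in $K$. With $\chi=1$ near $K$, formula (3) gives
$$
2\lambda\langle q,A_0q\rangle=\langle g,E_q^i\rangle=\langle g,\chi E_q\rangle-\langle g,W\rangle.
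$$
Using the equation for $E_q$ in the first term, we obtain
$$
-2\lambda\langle q,A_0q\rangle=\|\operatorname{curl}W\|^2+\lambda^2\|W\|^2+\int_\Omega\big(\lambda^2(\varepsilon-I)+\lambda\sigma\big)E_q\cdot E_q\ \ge\ c\int VE^i_q\cdot E^i_q .
$$
The last inequality holds because $E_q^i=E_q-W$ and $V$ is bounded.

Let $q$ be the tangential part of $p$, multiplied by the indicator function of the cap of radius $\lambda^{-2}$ about $\beta_0$ and divided by the area of that cap. Then $\|q\|^2\le C\lambda^4$. On $D$,
$$
E_q^i=\frac\lambda{2\pi}e^{\lambda\beta_0\cdot x}\big(p+O(\lambda^{-1})\big).
$$
For large $\lambda$, it follows that
$$
\|1_\Gamma A_0(i\lambda)1_\Gamma\|\ge c\lambda^{-3}e^{2\lambda b_1}.\tag{22}
$$

*Step 3 (the response of the controller).* By reciprocity,
$$
\langle q',(A_Q-A_0)q\rangle=\tfrac12\langle E_{q'}|_\omega,Q(E_q|_\omega)\rangle.
$$
By Lemma 2(b), the matrix elements of $e^{2ikb_0}1_\Gamma(A_Q-A_0)1_\Gamma$ satisfy the growth condition of Lemma A.1. On $\mathbb R_*$, this operator has norm at most $M+2$. Hence
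$$
\|1_\Gamma(A_Q-A_0)(i\lambda)1_\Gamma\|\le(M+2)e^{2\lambda b_0}.\tag{23}
$$
The same argument with all directions, together with Lemma 2(a), gives $\|e^{2ik\ell}A_Q(k)\|\le M$ in $\mathbb C_+$.

*Step 4 (conclusion).* By (22) and (23), we can fix $\lambda$ and $c_1>0$, independently of $Q$, with $\|A_Q(i\lambda)\|\ge c_1$. Let $\theta>0$ be the harmonic measure of $[k_1,k_2]$ at $i\lambda$. The two-constants theorem gives
$$
c_1\le e^{2\lambda\ell}M^{1-\theta}\Big(\sup_{k_1\le k\le k_2}\|A_Q(k)\|\Big)^\theta,
$$
which proves the claim. ∎

**Remark 1.** Take a nonmagnetic object, and let $K$ be the convex hull of the essential support of $V$. If $K\subset\operatorname{conv}\omega$, then finitely many points of the open set $\omega$ have $K$ in the interior of their hull, and Theorem 1 applies. If $K\not\subset\overline{\operatorname{conv}\omega}$, then Theorem 2 applies. Apart from the case of boundary contact, communication therefore does not enlarge the class of such objects that can be cloaked with bounded scattering.

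## 7 Examples

### 7.1 Example 1

Let $O$ be the perfectly conducting shell $a/2\le|x|\le a$. Place four devices at the vertices of a concentric regular tetrahedron of circumradius greater than $3a$. Theorem 1 cloaks the shell on any band $[k_1,k_2]$, however large $k_2a$ is. The cavity is decoupled from the exterior, so the same devices work for any materials or sources placed inside it.

### 7.2 Example 2

The third experiment in [1] uses eight small control balls. If eight such balls are centered at the vertices of a cube, Theorem 1 applies to every object satisfying Assumption 1 with $K$ in the open cube. Four alternate vertices suffice when $K$ lies in the interior of their tetrahedron.

### 7.3 Example 3

Three balls of radius $3r$ lie in a slab of width $6r$. Suppose that the convex hull of a nonmagnetic object contains a ball of radius greater than $3r$. By Theorem 2, three such devices outside $K$ cannot cloak it to arbitrary accuracy with bounded scattering. For nonmagnetic objects, four is thus the minimal number of arbitrarily small devices.

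## Appendix A Auxiliary results

**Lemma A.1 (Maximum principle).** *Let $g$ be continuous on $\mathbb H$ and holomorphic in $\mathbb C_+$. Suppose that $|g|\le M$ on $\mathbb R_*$, and that $|g(k)|\le C(1+|k|)^{m'}(\operatorname{Im}k)^{-m}$ for some integers $m,m'\ge0$. Then $|g|\le M$ on $\mathbb H$.*

*Proof.* For $x>0$, apply the maximum principle to $(k-x/2)^m(k-2x)^mg(k)$ on the rectangle $[x/2,2x]\times[0,x]$. Evaluate the result on $\operatorname{Re}k=x$, and argue symmetrically for negative real parts. In the remaining sector $\operatorname{Im}k\ge|\operatorname{Re}k|$, use the hypothesis directly. This gives
$$
|g(k)|\le C'(1+|k|)^{m+m'}|k|^{-m}\quad\text{on }\mathbb H.
$$
The Phragmén–Lindelöf theorem in the strip $0<\operatorname{Im}\log k<\pi$ completes the proof. ∎

**Lemma A.2 (Holmgren's theorem along a path).** *Let $X\subset\mathbb R^3$ be open, and let $D\subset X$ be a ball. Suppose that a distribution $p$ solves $(\partial_t^2-\Delta)p=0$ in $X\times(0,\infty)$ and vanishes in $D\times(0,\infty)$. If a path in $X$ of length less than $t$ joins $D$ to $x$, then $p=0$ near $(x,t)$.*

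*Proof.* We use the following form of Holmgren's theorem [21, Thm. 8.6.8]. Let $X_1\subset X_2$ be open convex sets such that every characteristic hyperplane meeting $X_2$ also meets $X_1$. Then a solution in $X_2$ that vanishes in $X_1$ is zero.

Let $D(y,s)\subset X$, $0<s'<s$, and $t_0\ge0$. The hypothesis holds for
$$
X_1=D(y,s')\times(t_0,\infty),\qquad X_2=\{|x-y|<s,\ t>t_0+(|x-y|-s')_+\}.
$$
Indeed, a plane $t=c+\alpha\cdot(x-y)$ with $|\alpha|=1$ that meets $X_2$ has $c>t_0-s'$, and so it meets $X_1$.

Thus, if $p$ vanishes on a cylinder about $\{y\}\times(t_0,\infty)$, it vanishes on a cylinder about $\{y'\}\times(t_0+|y'-y|,\infty)$ for each $y'\in D(y,s)$. Iterating along a fine polygon inscribed in the path proves the claim. ∎
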